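# Wasserstein Distributionally Robust Control of Partially Observable Linear Systems: A Nearly Tight Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost control of a partially observable linear system whose disturbance distribution is chosen by an adversary, at every stage, from a Wasserstein ball. The existing tractable method replaces the ball by a penalty, with no bound on the loss that is uniform in the radius. We keep its Riccati gains and obtain the observer gain from a different semidefinite program. Assume stabilizability, detectability, observability of the cost, nondegenerate Gaussian sensor noise, and a zero-mean nominal distribution with finite covariance. Then the optimized guaranteed cost is within a factor 32 of the best worst-case cost of affine policies. For a Gaussian nominal distribution, it is within a factor $O(\sqrt{n\log n})$ of the optimum over all nonlinear policies, where $n$ is the state dimension. The constant depends on neither the radius nor the system matrices. If the state weight is positive definite, the factor is also at most logarithmic in a computable condition number. Conversely, we construct systems with Gaussian nominal distributions on which every affine policy loses a factor $\Omega(\sqrt{n/\log n})$.

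## 1 Introduction

A controller that works from noisy measurements relies on a disturbance model both to estimate the state and to act on the estimate. Since this model is usually inaccurate, distributionally robust control minimizes the worst expected cost over a set of plausible distributions. In Wasserstein distributionally robust control (WDRC), that set is a Wasserstein ball around a nominal distribution.

Hakobyan and Yang [1] formulated partially observable WDRC with a separate ball at each stage. Building on the fully observable case [3], they replaced the ball by a Gelbrich penalty. Their main results [1, Theorems 1–3] give a controller for the penalized problem, through a Riccati equation and a semidefinite program (SDP), and an upper bound on its cost. An extension to uncertain sensor noise appears in [4].

Two questions remain. First, the upper bound treats the state estimate as the conditional mean under the adversary's actual policy, which the controller does not know. For the implemented filter it can fail (Appendix A). Second, the loss relative to the original problem is not controlled. The finite-horizon ratio in [2, Theorem 2] divides the guaranteed cost by the nominal optimal cost, so it grows without bound with the radius.

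Linear policies are known to be exactly optimal in related problems. These results require zero-mean or mutually orthogonal noise terms [5]–[7], or use one ball for the entire trajectory [8]. They do not cover an adversary who can shift the mean at every stage subject to a stagewise constraint. The closest approximation result that we know concerns static estimation, where Juditsky and Nemirovski [9] prove near-optimality of linear estimates under quadratic constraints. Their factor grows with the number of constraints, which is infinite here.

We determine the approximation ratio of affine control for the original problem, with a Gaussian nominal distribution, up to one logarithmic factor. Under Assumption 1 below, Theorem 1 gives an $n$-state controller whose guaranteed cost holds against a fully informed adversary. For a Gaussian nominal distribution, this cost is within $O(\sqrt{n\log n})$ of the optimum over all measurable policies. Other nominal distributions, including empirical ones, incur an explicit extra factor. Theorem 2 shows that affine policies, even with unlimited memory and time-varying gains, cannot guarantee a ratio of smaller order than $\sqrt{n/\log n}$.

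The controller belongs to the mixed $H_2/H_\infty$ family [10], [11]; see [12] for related convex synthesis in WDRC. Our contribution is the comparison with the optimum of the stagewise constrained problem. As in [9], duality first produces a Gaussian prior. We make it bounded using the van Trees argument [14] and the Gaussian correlation inequality [15]. An analytic partition of unity, in the spirit of Bourgain [16], gives the square root. The lower bound uses Riesz products [18] to embed in a linear system the known weakness of linear estimation on $\ell_1$ balls [17].

Section 2 states the problem, and Section 3 constructs the controller. Section 4 gives its performance guarantees, and Section 5 the lower bound. Proofs are collected in Appendix B.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The relation $a\lesssim b$ means that $a$ is at most a universal constant times $b$.

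The variable $z=e^{-i\omega}$ is the unit delay, and $\int$ denotes the normalized integral over the unit circle. Functions in $H^2$ have real, square-summable Taylor coefficients.

A *spectrum* is a bounded measurable function $S$ on the circle, with Hermitian positive semidefinite $n\times n$ values, such that $S(\bar z)=\overline{S(z)}$. Its power is $\operatorname{pow}(S)=\int\operatorname{Tr}S$. The covariance matrix $\mathcal T_T(S)$ has blocks $\int z^{s-t}S$ for $0\le t,s<T$. For $|a|<1$, let
$$
k_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad \mathcal K_a=|k_a|^2+|k_{\bar a}|^2,\qquad\text{so that }\int\mathcal K_a=2 .
$$

### 2.2 Problem Setup

The system is
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}
$$
with $x_t\in\mathbb R^n$ and $\mathbb E|x_0|^2<\infty$. The noise $v_t\sim\mathcal N(0,M)$ is independent of $(x_0,w_{<t},v_{<t})$.

A control policy $\pi\in\Pi$ chooses $u_t$ as a Borel function of $I_t=(y_{\le t},u_{<t})$. Let $\Pi_{\rm aff}$ consist of the policies for which all these functions are affine. A distribution policy $\gamma$ chooses the conditional law $\mathbb P_t$ of $w_t$ given the past. The cost is
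$$
J(\pi,\gamma)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c(x_t,u_t),\qquad c(x,u)=x^\top Qx+u^\top Ru .
$$

**Assumption 1.** We have $Q\succeq0$, $R\succ0$ and $M\succ0$. The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $(A,Q^{1/2})$ is observable. The nominal distribution $\mathbb Q$ has mean zero and covariance $\hat\Sigma\succeq0$.

Choose $F$ with $A-FQ^{1/2}$ stable, and write $Ax_t=(A-FQ^{1/2})x_t+FQ^{1/2}x_t$. This gives a constant $c_0$, depending on the system, such that every trajectory satisfies
$$
\sum_{t\le T}|x_t|^2\le c_0\Big(|x_0|^2+\sum_{t<T}\big[c(x_t,u_t)+|w_t|^2\big]\Big).\tag{2}
$$

### 2.3 Wasserstein Ambiguity Set

Fix $\theta>0$, and require each $\mathbb P_t$ to lie in $\mathcal D=\{\mathbb P:W_2(\mathbb P,\mathbb Q)\le\theta\}$. Here $W_2^2$ is the least value of $\mathbb E|w-w'|^2$ over couplings. The Gelbrich distance $\mathrm G$ is the $W_2$ distance between the Gaussian laws with the same means and covariances. It satisfies $\mathrm G\le W_2$ [19].

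We distinguish three classes of adversaries, $\Gamma_0\subset\Gamma\subset\Gamma_1$:

- In $\Gamma_0$, the sequence $(\mathbb P_t)$ is fixed in advance, so the disturbances are independent.
- In $\Gamma$, the law $\mathbb P_t$ is a measurable function of $I_t$.
- In $\Gamma_1$, it is a measurable function of the entire history, including the states.

The WDRC problem of [1] is
$$
V=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}J(\pi,\gamma).\tag{3}
$$
Our upper bounds hold against $\Gamma_1$, and our lower bounds use only $\Gamma_0$. We therefore define
$$
V_0=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma_0}J(\pi,\gamma)\le V,\qquad V_{\rm aff}=\inf_{\pi\in\Pi_{\rm aff}}\sup_{\gamma\in\Gamma_0}J(\pi,\gamma).
$$

## 3 Tractable Approximation and Solution

### 3.1 Tractable Approximation

For $\lambda>0$, let $\Phi_\lambda=BR^{-1}B^\top-\lambda^{-1}I$. The Riccati map of [1] is
$$
\mathcal R_\lambda(P)=Q+A^\top(I+P\Phi_\lambda)^{-1}PA,\qquad 0\preceq P\prec\lambda I .
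$$
The first-order conditions show that
$$
x^\top\mathcal R_\lambda(P)x=\min_u\max_d\big[c(x,u)+(Ax+Bu+d)^\top P(Ax+Bu+d)-\lambda|d|^2\big].
$$
Hence $\mathcal R_\lambda(P)$ is positive semidefinite, nondecreasing in $P$ and nonincreasing in $\lambda$. Call $\lambda$ *admissible* if the iterates from $0$ are defined and converge to a matrix $P\prec\lambda I$. Then $P=\mathcal R_\lambda(P)$. The condition $\Phi_\lambda\succeq0$ of [1] is not needed.

For admissible $\lambda$, consider the following SDP in symmetric matrices $W,X,Z,\Xi$ and a matrix $\Lambda$:
$$
\begin{aligned}
\rho(\lambda)=\inf\ &\operatorname{Tr}[Z\hat\Sigma]+\operatorname{Tr}[\Xi M]\\
\text{s.t. }\ &X=P+W-\Lambda C-C^\top\Lambda^\top+C^\top\Xi C,\qquad P+W\succeq Q+A^\top ZA,\\
&\begin{bmatrix}\Xi&\Lambda^\top\\ \Lambda&W\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}Z-X&X\\X&\lambda I-X\end{bmatrix}\succeq0 .
\end{aligned}\tag{4}
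$$
Set $\rho(\lambda)=\infty$ if $\lambda$ is not admissible or (4) is infeasible.

A feasible point defines the observer gain $L=W^\dagger\Lambda$, where $\dagger$ denotes the pseudoinverse. The controller starts from $\bar x_0^-=0$ and runs
$$
\begin{aligned}
\bar x_t&=\bar x_t^-+L(y_t-C\bar x_t^-),& p_t&=(I+P\Phi_\lambda)^{-1}PA\bar x_t,\\
u_t&=-R^{-1}B^\top p_t,&\bar x_{t+1}^-&=A\bar x_t+Bu_t+p_t/\lambda .
\end{aligned}\tag{5}
$$
The feedback gain and the predicted mean $p_t/\lambda$ are those of [1, Theorem 2]. The observer gain and the certificate $\rho$ are different. The best guaranteed cost is
$$
U=\inf_{\lambda>0}\,[\theta^2\lambda+\rho(\lambda)] .
$$

### 3.2 Algorithm

**Algorithm 1.**

1. For each candidate $\lambda$, compute $P$ and solve (4).
2. Choose $\lambda$ and a feasible point whose guaranteed cost is close to $U$.
3. Set $L=W^\dagger\Lambda$ and run (5) online.

When $\lambda$ increases, $P$ decreases, and adding the decrease to $W$ preserves feasibility. Thus $\rho$ is nonincreasing, and searching only over powers of two loses at most a factor two.

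## 4 Performance Guarantees

### 4.1 Guaranteed Cost and Approximation Ratio

Let $\sigma=1$ if $\mathbb Q$ is Gaussian, and $\sigma=1+4\operatorname{Tr}[\hat\Sigma]/\theta^2$ otherwise.

**Theorem 1.** *Under Assumption 1, $U$ is finite and the following hold.*

*(a) For every admissible $\lambda$ and every feasible point of (4), the policy $\pi$ in (5) satisfies*
$$
\sup_{\gamma\in\Gamma_1}J(\pi,\gamma)\le\theta^2\lambda+\operatorname{Tr}[Z\hat\Sigma]+\operatorname{Tr}[\Xi M].
$$
*In particular, $V_0\le V\le U$.*

*(b) $U\le32\,V_{\rm aff}$.*

*(c) $U\lesssim\sigma\sqrt{n\log(2n)}\;V_0$.*

*(d) If $Q\succ0$, then $U\lesssim\sigma\log(2+\kappa)\,V_0$, where $\kappa=U/(\theta^2\lambda_{\min}(Q))$.*

Appendices B.1 and B.5 contain the proof. By (2), part (a) also bounds the long-run average of $\mathbb E|x_t|^2$ under every admissible adversary.

**Remark 1.** If $\mathcal D$ is replaced by the Gelbrich ball $\{\mathbb P:\mathrm G(\mathbb P,\mathbb Q)\le\theta\}$, Theorem 1 holds with $\sigma=1$ for every $\mathbb Q$. Indeed, (a) is proved for this larger ball, and the ball contains the Gaussian laws used for (c) and (d).

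**Remark 2.** A nominal mean $\hat w\neq0$ changes only the constants in the ratios. Let $c_*$ be the least value of $c(x,u)$ over the equilibria $x=Ax+Bu+\hat w$, which exist by stabilizability. Running (5) around a minimizer costs at most $2c_*$ plus twice the bound in (a). The proofs of (b)–(d) discard deterministic terms and are unaffected. Finally, $c_*\le V_0$. To see this, take a policy with finite nominal cost. By (2), the time averages of $\mathbb E(x_t,u_t)$ are bounded and $\mathbb Ex_T=O(\sqrt T)$. Their limit points are therefore equilibria, and Jensen's inequality applies.

### 4.2 From the SDP to Gaussian Disturbances

We describe a linear time-invariant closed loop by its map $\Psi$ from $(w,v)$ to $(x,u)$, as in [13]. Let $\mathcal A$ be the affine set of all $\Psi\in H^2$ with
$$
\begin{bmatrix}I-zA&-zB\end{bmatrix}\Psi=z\begin{bmatrix}I&0\end{bmatrix},\qquad
\Psi\begin{bmatrix}I-zA\\-zC\end{bmatrix}=z\begin{bmatrix}I\\0\end{bmatrix}.\tag{6}
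$$
Any stabilizing linear controller gives an element of $\mathcal A$. With $\mathcal Q=\operatorname{diag}(Q,R)$, define
$$
\mathcal C(\Psi,S)=\int\operatorname{Tr}\big[\mathcal Q\,\Psi\operatorname{diag}(\hat\Sigma+S,M)\Psi^*\big],\qquad \ell(S)=\inf_{\Psi\in\mathcal A}\mathcal C(\Psi,S).
$$
Thus $\ell(S)$ is the optimal linear cost when an independent disturbance with spectrum $S$ is added. Note that $\ell(aS)\le a\,\ell(S)$ for $a\ge1$.

**Proposition 1.** *Under Assumption 1, for every $0<U'<U$ there are a spectrum $S$ and points $a_1,\dots,a_{2n+1}$ of the open unit disc such that*
$$
\ell(S)\ge U'/8,\qquad\operatorname{pow}(S)\le\theta^2,\qquad\operatorname{Tr}S\le\theta^2\sum_j\mathcal K_{a_j}.
$$

This is proved in Appendix B.2.

### 4.3 From Gaussian to Admissible Disturbances

A Gaussian sequence of mean shifts is unbounded, so it violates the stagewise constraint. Clipping it does not obviously help, because a nonlinear controller may extract information from the clipping. We instead use bounded priors with small Fisher information.

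Call a density $f$ on $\mathbb R^m$ *regular* if it is $C^1$, satisfies $f+|\nabla f|=O(e^{-|g|^2/4})$, and has
$$
\int_{\{f>0\}}\frac{\nabla f\,\nabla f^\top}{f}\,dg\preceq2I .
$$
The *amplitude* $\alpha(S)$ is the infimum of the numbers $a$ with the following property. For every $T$, there are a matrix $D$ with $DD^\top=\mathcal T_T(S)$ and a regular density $f$ such that $d=Dg$ satisfies $\max_{t<T}|d_t|\le a$ whenever $f(g)>0$.

Products of regular densities are regular. Hence
$$
\alpha(S_1+S_2)\le\alpha(S_1)+\alpha(S_2),\qquad\alpha(aS)=\sqrt a\,\alpha(S).
$$

**Proposition 2.** *Under Assumption 1, every spectrum $S$ with finite amplitude satisfies*
$$
\ell(S)\le2\sigma\big(1+4\alpha(S)^2/\theta^2\big)V_0 .\tag{7}
$$
*Every spectrum with $\operatorname{pow}(S)\le\theta^2$ satisfies $\ell(S)\le4V_{\rm aff}$.*

**Lemma 1.** *Let $0<\mu\le\beta$ and $\operatorname{pow}(S)\le\mu$. Suppose that one of the following holds:*

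*(i) $S$ vanishes at frequencies farther than $\delta$ from $\{\pm\omega_0\}$, and $\delta\sup\|S\|\le\beta$, for some $\omega_0$ and $\delta>0$.*

*(ii) $\operatorname{Tr}S\le\beta\mathcal K_a$ for some $|a|<1$.*

*Then $\alpha(S)^2\lesssim\mu\log(e\beta/\mu)$.*

See Appendices B.3 and B.4 for the proofs. Theorem 1(c) follows by dividing the points $a_j$ into $O(\sqrt{n\log n})$ groups, applying (7) to each group, and combining the resulting closed loops causally.

## 5 Limits of Affine Policies

The square root in Theorem 1(c) cannot be avoided by any affine design.

**Theorem 2.** *For every $n\ge11$, there is an instance with $n$ states, a scalar output, a stable matrix $A$, $Q\succ0$, $\theta=1$ and a nondegenerate Gaussian nominal distribution that satisfies Assumption 1 and*
$$
V_{\rm aff}\ge\frac1{200},\qquad\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma_1}J(\pi,\gamma)\lesssim\sqrt{\frac{\log n}{n}} .
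$$

Appendix B.6 gives the instance and an explicit nonlinear policy. The controller must track a bounded signal in many narrow frequency bands, each masked by noise. Because the signal is bounded, its content outside these bands confines the in-band coefficients to an $\ell_1$ ball. A nonlinear policy can exploit this. The instance is badly conditioned, as Theorem 1(d) requires.

## 6 Conclusions

Under Assumption 1 with a Gaussian nominal distribution, the worst-case loss of affine control in problem (3) lies between constant multiples of $\sqrt{n/\log n}$ and $\sqrt{n\log n}$. The upper bound is achieved by an $n$-state controller computed from a Riccati equation and an SDP. We have not closed the remaining factor $\log n$, and we do not know the best factor $\sigma$ for non-Gaussian nominal distributions. Finite-horizon problems are not treated here.

## Appendix A. The Earlier Cost Bound and the Implemented Filter

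Take the scalar system with $A=3/4$, $B=Q=R=M=1$, $C=0$, $\mathbb Q=\mathcal N(0,1)$ and $\lambda=4$. The Riccati iterates from zero are at most $7/4$, and Assumptions 1–4 of [1] hold. The steady-state covariance problem of [1] maximizes $(16/7-4)\Sigma+8\sqrt\Sigma$, which is bounded above. The bound in [1, Theorem 3] is therefore $4\theta^2$ plus a constant independent of $\theta$.

The constant adversaries $\mathcal N(\theta,1)$ and $\mathcal N(-\theta,1)$ produce the same measurements. With common noise, their states differ by $8\theta(1-A^t)$ under any policy. Hence $V_0\ge16\theta^2$, and for large $\theta$ no policy meets that bound.

## Appendix B. Proofs

### B.1 Proof of Theorem 1(a)

The first block constraint in (4) gives $WL=\Lambda$ and $\Xi\succeq L^\top WL$. Therefore
$$
0\preceq(I-LC)^\top W(I-LC)\preceq X-P .\tag{8}
$$
The second says that $(a+\delta)^\top X(a+\delta)\le a^\top Za+\lambda|\delta|^2$ for all $a,\delta$.

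Define
$$
\xi_t=x_t-\bar x_t^-,\qquad\varepsilon_t=x_t-\bar x_t=(I-LC)\xi_t-Lv_t,\qquad h_t=x_t^\top Px_t+\xi_t^\top(X-P)\xi_t\ge0 .
$$
We omit the index $t$. From (5) and $P=\mathcal R_\lambda(P)$, we have $P\bar x_{t+1}^-=p$ and $A^\top p=(P-Q)\bar x$. Consequently,
$$
h_{t+1}=p^\top A\bar x-u^\top Ru+|p|^2/\lambda+2p^\top\xi_{t+1}+\xi_{t+1}^\top X\xi_{t+1}.
$$
Split $w=\tilde w+d$ arbitrarily, and put $\delta=d-p/\lambda$. Then $\xi_{t+1}=A\varepsilon+\tilde w+\delta$, and
$$
2p^\top\delta+\lambda|\delta|^2=\lambda|d|^2-|p|^2/\lambda,\qquad p^\top A(\bar x+2\varepsilon)=x^\top(P-Q)x-\varepsilon^\top(P-Q)\varepsilon .
$$
Together with $Q-P+A^\top ZA\preceq W$, these give
$$
c(x,u)+h_{t+1}\le x^\top Px+\varepsilon^\top W\varepsilon+\lambda|d|^2+\tilde w^\top Z\tilde w+2\tilde w^\top(p+ZA\varepsilon).\tag{9}
$$

Given the past, the expectation of $h_{t+1}$ depends only on the mean and covariance of $\mathbb P_t$. We may thus evaluate it with $\mathbb P_t$ Gaussian. Choose the split so that $\tilde w\sim\mathcal N(0,\hat\Sigma)$ and $\mathbb E|d|^2=\mathrm G(\mathbb P_t,\mathbb Q)^2\le\theta^2$. By (8), (9) and the independence of $v_t$ and $\xi_t$,
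$$
\mathbb Ec(x_t,u_t)+\mathbb Eh_{t+1}\le\mathbb Eh_t+\theta^2\lambda+\operatorname{Tr}[Z\hat\Sigma]+\operatorname{Tr}[\Xi M].
$$
Summing over $t$ proves (a). ∎

### B.2 Proof of Proposition 1

Set $\lambda=U'/(4\theta^2)$. The definition of $U$ gives $\rho(2\lambda)>U'/2$.

**Step 1: an auxiliary SDP.** Its variables are the covariance matrices of three centered Gaussian vectors $(\varepsilon,g,\delta)$, $(\iota,\Delta,\phi)$ and $(p,s)$. The component $\iota$ has the dimension of $y$, and all other components lie in $\mathbb R^n$. Put
$$
\tilde w=\hat\Sigma^{1/2}g,\qquad\xi=A\varepsilon+\tilde w+\delta,\qquad q=A^\top p+Q^{1/2}s,
$$
and write $\Sigma_\xi=\mathbb E\xi\xi^\top$, and so on. We maximize
$$
\mathcal V=\mathbb E[\varepsilon^\top Q\varepsilon-\lambda|\delta|^2]+2\mathbb E[\phi^\top\Delta]-\mathbb E[|s|^2+p^\top\Phi_\lambda p]
$$
subject to $\Sigma_g=I$, $\mathbb E\varepsilon g^\top=0$ and
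$$
\Sigma_\iota=C\Sigma_\xi C^\top+M,\quad\mathbb E\Delta\iota^\top=\Sigma_\xi C^\top,\quad\Sigma_\varepsilon+\Sigma_\Delta=\Sigma_\xi,\quad\Sigma_p+\Sigma_\phi=\Sigma_q.\tag{10}
$$

This SDP is strictly feasible. Take $\varepsilon,g,\delta$ independent, with $\Sigma_\varepsilon=\eta I$ and $\Sigma_\delta=I$. The conditional covariance of $\Delta$ given $\iota$ is then $(\Sigma_\xi^{-1}+C^\top M^{-1}C)^{-1}-\eta I$, which is positive definite for small $\eta>0$.

By observability, some matrix $\bar A=A^\top+Q^{1/2}F$ has all eigenvalues outside the closed unit disc. Choose $\Sigma_p\succ0$ with $\bar A\Sigma_p\bar A^\top-\Sigma_p=I$. Let $s-Fp$ be standard normal and independent of $p$. Then $\Sigma_\phi=I+Q$, and we take $\phi$ independent of $(\iota,\Delta)$.

**Step 2: $\sup\mathcal V\ge\rho(2\lambda)$.** We may assume that the supremum is finite. By strict feasibility, the constraints (10) have multipliers $\Xi,\Lambda,\bar W,Y$. Put $X=\bar W-\Lambda C-C^\top\Lambda^\top+C^\top\Xi C$. The Lagrangian
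$$
\begin{aligned}
&\operatorname{Tr}[\Xi M]+\mathbb E\big[\varepsilon^\top(Q-\bar W)\varepsilon+\xi^\top X\xi-\lambda|\delta|^2\big]\\
&-\mathbb E\big[\iota^\top\Xi\iota-2\Delta^\top\Lambda\iota+\Delta^\top\bar W\Delta-2\phi^\top\Delta+\phi^\top Y\phi\big]\\
&-\mathbb E\big[|s|^2+p^\top(Y+\Phi_\lambda)p-q^\top Yq\big]
\end{aligned}
$$
is at most $\sup\mathcal V$ even when (10) is dropped. By scaling, the quadratic forms in the last two brackets are nonnegative, and $X\preceq\lambda I$.

Setting $\iota=C\Delta$ in the second bracket shows that $Y\succ0$ and $Y^{-1}\preceq X\preceq\lambda I$. In particular, $Y+\Phi_{2\lambda}\succ0$. Since $\Phi_{2\lambda}\succeq\Phi_\lambda$, the third bracket shows that
$$
\big\|Y^{1/2}\begin{bmatrix}A^\top(Y+\Phi_{2\lambda})^{-1/2}&Q^{1/2}\end{bmatrix}\big\|\le1 .
$$
Equivalently, $\mathcal R_{2\lambda}(Y^{-1})\preceq Y^{-1}$. By monotonicity, $2\lambda$ is admissible, with Riccati solution $P\preceq Y^{-1}$.

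Put $W=\bar W-P$. Setting $\phi=Y^{-1}\Delta$ in the second bracket gives the first block constraint in (4). The matrix $Z=X+X(2\lambda I-X)^{-1}X$ satisfies the second one at $2\lambda$.

In the first bracket, take $\delta=(2\lambda I-X)^{-1}X(A\varepsilon+\tilde w)$. Then
$$
\xi^\top X\xi-\lambda|\delta|^2\ge(A\varepsilon+\tilde w)^\top Z(A\varepsilon+\tilde w).
$$
Since $\Sigma_\varepsilon$ is arbitrary, we obtain $\bar W\succeq Q+A^\top ZA$ and $\operatorname{Tr}[Z\hat\Sigma]+\operatorname{Tr}[\Xi M]\le\sup\mathcal V$. This proves the claim.

Mixing with the point from Step 1, fix a feasible point with positive definite covariance matrices and $\mathcal V>U'/2$.

**Step 3: a stationary process.** Take $\varepsilon$ independent of $(\iota,\Delta,\phi)$. By (10), $\varepsilon+\Delta$ has covariance $\Sigma_\xi$. Also, $\iota-C(\varepsilon+\Delta)$ is independent of $\varepsilon+\Delta$ and has covariance $M$.

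Start from independent $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $p_{t-1}\sim\mathcal N(0,\Sigma_p)$. Using fresh randomness, make three conditional Gaussian draws:

1. Draw $(\varepsilon_t,\iota_t,\Delta_t,\phi_t)$ given $\varepsilon+\Delta=\xi_t$, and set $v_t=\iota_t-C\xi_t$.
2. Draw $(g_t,\delta_t)$ given $\varepsilon=\varepsilon_t$, and set $\xi_{t+1}=A\varepsilon_t+\tilde w_t+\delta_t$.
3. Draw $(p_t,s_t)$ given $q=q_t:=p_{t-1}+\phi_t$.

Let $\mathcal H_t$ be generated by $(\iota_k,\Delta_k,\phi_k,p_k,s_k)_{k\le t}$. By induction, $(\iota_t,\Delta_t,\phi_t)$ is independent of $\mathcal H_{t-1}$, and $(\varepsilon_t,g_t,\delta_t)$ is independent of $\mathcal H_t$. The law of $(\xi_t,p_{t-1})$ is preserved, and $(\tilde w_t,v_t)$ is white with covariance $\operatorname{diag}(\hat\Sigma,M)$.

The pair $(\xi_t,p_{t-1})$ follows a linear recursion of dimension $2n$. Its noise covariance is positive definite, because $\operatorname{Cov}(\delta\mid\varepsilon,g)$, $\operatorname{Cov}(\phi\mid\varepsilon+\Delta)$ and $\Sigma_p$ are. The Lyapunov equation then shows that the recursion is stable, so it extends to all $t\in\mathbb Z$.

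Let $d_t=\delta_t+p_t/\lambda$. Its spectrum is $S_d=GG^*$ for a stable transfer function $G$ with $2n$ states. Its power is $m=\mathbb E|\delta|^2+\mathbb E|p|^2/\lambda^2$.

**Step 4: the cost of this process.** Let $w=\tilde w+d$, take $\Psi\in\mathcal A$, and put $(x,u)=\Psi(w,v)$. We have
$$
(w_t,v_t)=(\xi_{t+1}-A\xi_t,\,-C\xi_t)+(A\Delta_t+p_t/\lambda,\ \iota_t).
$$
By the second identity in (6), $\Psi$ maps the first summand to $(\xi_t,0)$. Hence $u_t$ and $\hat x_t=x_t-\varepsilon_t$ are $\mathcal H_t$-measurable. By the first identity,
$$
\hat x_{t+1}=A\hat x_t+Bu_t+p_t/\lambda+\Delta_{t+1}.
$$
Expand the stationarity relation $\mathbb Eq_{t+1}^\top\hat x_{t+1}=\mathbb Eq_t^\top\hat x_t$, using $q_{t+1}=p_t+\phi_{t+1}$ and $q_t=A^\top p_t+Q^{1/2}s_t$. This gives
$$
\mathbb E[s_t^\top Q^{1/2}\hat x_t-p_t^\top Bu_t]=\mathbb E|p|^2/\lambda+\mathbb E\phi^\top\Delta .
$$
Completing squares,
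$$
c(\hat x,u)\ge2(s^\top Q^{1/2}\hat x-p^\top Bu)-|s|^2-p^\top BR^{-1}B^\top p .
$$
Therefore
$$
\mathbb Ec(x_t,u_t)=\mathbb E\varepsilon^\top Q\varepsilon+\mathbb Ec(\hat x_t,u_t)\ge\mathcal V+\lambda m .
$$
On the other hand, $(x,u)=\Psi(\tilde w,v)+\Psi(d,0)$ implies $\mathbb Ec(x_t,u_t)\le2\,\mathcal C(\Psi,S_d)$. Thus $\ell(S_d)\ge(U'/8)\max\{1,m/\theta^2\}$. The spectrum $S=S_d/\max\{1,m/\theta^2\}$ has the first two required properties.

**Step 5: the pointwise bound.** Let $a_1,\dots,a_{2n}$ be the eigenvalues of the recursion, and let $a_{2n+1}=0$. Every entry of $G$ is a polynomial of degree at most $2n$ divided by $\prod_j(1-\bar a_jz)$. This space has the orthonormal Takenaka–Malmquist basis [20]
$$
k_{a_j}(z)\prod_{l<j}\frac{z-a_l}{1-\bar a_lz},\qquad j=1,\dots,2n+1 .
$$
On the circle, the $j$th basis function has modulus $|k_{a_j}|$. Applying Cauchy–Schwarz to each entry gives $\operatorname{Tr}S_d\le m\sum_j|k_{a_j}|^2$, which implies the third property. ∎

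### B.3 Proof of Proposition 2

**Step 1: finite horizons.** Let $\Sigma_1=\hat\Sigma+\frac{\theta^2}{2n}I$ and $\Sigma(z)=\operatorname{diag}(\Sigma_1+S(z),M)$. Define the purified outputs
$$
\tilde y_t=v_t+\sum_{s<t}CA^{t-1-s}w_s .
$$
Let $\ell_T$ be the infimum of the expected $T$-stage cost over policies $u_t=\sum_{s\le t}\Theta_{ts}\tilde y_s$, when $x_0=0$ and $(w,v)$ is centered with spectral density $\Sigma$. We claim that
$$
\liminf_{T\to\infty}\ell_T/T\ge\ell(S).\tag{11}
$$

Assume the left side is finite, and pass to a subsequence attaining it. Let $\mathbf \Psi$ be the block lower triangular closed-loop matrix of a policy with cost at most $\ell_T+1$. Since $\Sigma$ is uniformly positive definite, (2) gives $\|\mathbf\Psi\|_F^2=O(T)$.

Let $E_z$ be the block column $T^{-1/2}(z^{-t}I)_{t<T}$, with $I$ of the appropriate size, and set $\Psi^{(T)}(z)=E_z^*\mathbf\Psi E_z$. Its $k$th Taylor coefficient is $T^{-1}\sum_s\mathbf\Psi_{s+k,s}$. The noise covariance is $T\int E_z\Sigma E_z^*$, so
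$$
\frac{\ell_T+1}{T}\ge\int\big\|(I\otimes\mathcal Q^{1/2})\mathbf\Psi E_z\Sigma^{1/2}\big\|_F^2\ge\mathcal C(\Psi^{(T)},S).
$$
The same inequality with identity weights shows that $\Psi^{(T)}$ is bounded in $H^2$.

Use superscripts for the rows $x,u$ and the columns $w,v$. For $s<t$,
$$
\mathbf\Psi^x_{t,s}=A\mathbf\Psi^x_{t-1,s}+B\mathbf\Psi^u_{t-1,s}+\mathbf 1_{t=s+1}\begin{bmatrix}I&0\end{bmatrix},\qquad
\mathbf\Psi^w_{t,s}=\mathbf\Psi^w_{t,s+1}A+\mathbf\Psi^v_{t,s+1}C+\mathbf 1_{t=s+1}\begin{bmatrix}I\\0\end{bmatrix},
$$
and $\mathbf\Psi^x_{t,t}$ and $\mathbf\Psi^w_{t,t}$ vanish. The second relation holds because adding $(a,-Aa,-Ca)$ to $(w_s,w_{s+1},v_{s+1})$ changes only $x_{s+1}$.

Averaging these relations along a diagonal gives the coefficients of (6), up to one unmatched block that contributes $O(T^{-1/2})$. A weak limit point of $\Psi^{(T)}$ therefore lies in $\mathcal A$. Weak lower semicontinuity of $\mathcal C(\cdot,S)$ proves (11).

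**Step 2: nonlinear policies.** Suppose first that $\alpha(S)<\theta/2$. For $|d_t|\le\theta/2$, define
$$
\mathbb P_t=\begin{cases}\mathcal N(d_t,\Sigma_1)&\text{if $\mathbb Q$ is Gaussian},\\ \mathbb Q*\mathcal N\big(d_t,\ \hat\Sigma/\sigma+\frac{\theta^2}{2n}I\big)&\text{otherwise}.\end{cases}
$$
In both cases, $\mathbb P_t$ is obtained by adding to a nominal sample a vector with second moment at most $\theta^2$. Hence $\mathbb P_t\in\mathcal D$.

Fix $\pi\in\Pi$ and any shifts before a time $t_0$. Draw the next $T$ shifts from the regular density in the definition of $\alpha(S)$. Condition on everything generated before $v_{t_0}$. In the non-Gaussian case, condition also on the nominal samples. Measure time from $t_0$.

Now $(w,v)=\text{const}+\mathbf Dg$, where $g$ collects the variable that generates the shifts and independent standard normal vectors. Its density $f$ is regular, and $\mathbf D\mathbf D^\top\succeq\sigma^{-1}\mathcal T_T(\Sigma)$. Likewise $\tilde y_t=\text{const}+\mathbf E_tg$. By induction, $u_t$ is a Borel function of $\tilde y_0,\dots,\tilde y_t$.

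Let $\zeta$ stack the vectors $\mathcal Q^{1/2}(x_t,u_t)$ for $t<T$. We may assume $\mathbb E|\zeta|^2<\infty$. The score $\mathsf s=-\nabla\log f(g)$ satisfies
$$
\mathbb E\mathsf s=0,\qquad\mathbb Eg\mathsf s^\top=I,\qquad\mathbb E\mathsf s\mathsf s^\top\preceq2I .
$$
If $\mathbf E_0a=\dots=\mathbf E_ta=0$, then $u_t$ is constant along lines parallel to $a$. Integrating along these lines gives $\mathbb E[u_t\mathsf s^\top]a=0$. Hence $\mathbb E[u_t\mathsf s^\top]=\sum_{s\le t}\Theta_{ts}\mathbf E_s$ for some matrices $\Theta_{ts}$.

By linearity of (1), $\mathbb E[\zeta\mathsf s^\top]$ is the matrix that maps $g$ to $\zeta$ under the linear policy $\Theta$, with all constants removed. Cauchy–Schwarz, applied row by row, yields
$$
\ell_T/\sigma\le\|\mathbb E[\zeta\mathsf s^\top]\|_F^2\le2\,\mathbb E|\zeta|^2 .
$$

Remove the conditioning. Some deterministic choice of the $T$ shifts then gives expected cost at least $\ell_T/(2\sigma)$ on this block. Concatenate such blocks, with lengths satisfying $T_k/(T_1+\dots+T_k)\to1$. By (11), the resulting $\gamma\in\Gamma_0$ has $J(\pi,\gamma)\ge\ell(S)/(2\sigma)$.

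For general $S$, apply this to $S/(1+4\alpha(S)^2/\theta^2)$. This proves (7).

**Step 3: affine policies.** Suppose $0<m=\operatorname{pow}(S)\le\theta^2/4$. Draw $(z,j)$ with density $|S(z)^{1/2}e_j|^2/m$, where $e_j$ is a coordinate vector. Let $a$ be the normalization of $S(z)^{1/2}e_j$, and let $\varphi$ be an independent uniform phase. The sequence
$$
d_t=\sqrt{2m}\,\operatorname{Re}(e^{i\varphi}z^{-t}a)
$$
is centered, has spectrum $S$, and satisfies $|d_t|^2\le\theta^2/2$. Every deterministic sequence with this bound defines $\gamma_d\in\Gamma_0$ through $\mathbb P_t=\mathbb Q*\mathcal N(d_t,\frac{\theta^2}{2n}I)$.

Fix $\pi\in\Pi_{\rm aff}$ with finite worst-case cost, and let $J_T(d)$ be its expected average cost over $T$ stages under $\gamma_d$. The offsets and $x_0$ are uncorrelated with the noise, so $\mathbb E_dJ_T(d)\ge\ell_T/T$.

Each $\sqrt{J_T}$ is the Hilbert norm of a continuous affine function of $d\in\ell_\infty$. These functions are pointwise bounded on a ball, hence uniformly bounded on it by the Banach–Steinhaus theorem. The reverse Fatou lemma and (11) give $\mathbb E_dJ(\pi,\gamma_d)\ge\ell(S)$. Thus $\ell(S)\le V_{\rm aff}$, and the same holds for $m=0$ with $d=0$. Scaling $S$ by four finishes the proof. ∎

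### B.4 Proof of Lemma 1

**Step 1: a bounded regular density.** Suppose finitely many matrices $D_k$ satisfy $\|D_k\|_F^2\le\mu$ and $\sum_kD_k^\top D_k\preceq\beta I$. We construct a regular density supported in $\{\max_k|D_kg|\le a\}$, where $a^2=c_1\mu\log(e\beta/\mu)$ and $c_1$ is a large universal constant.

The function $h(s)=\big(1-(2|s|-1)_+^3\big)_+^3$ is even, log-concave and $C^2$. It equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The functions $h'$, $h''$ and $h'^2/h$ are bounded. Hence $\psi(\xi)=h(|\xi|/a)$ satisfies, where it is positive,
$$
0\preceq-\psi\nabla^2\log\psi\preceq c_2a^{-2}\mathbf 1_{\{|\xi|>a/2\}}I
$$
for a universal $c_2$.

Let $f(g)\propto e^{-|g|^2/2}\prod_k\psi(D_kg)$. Since $\nabla^2f$ integrates to zero and vanishes where $f=0$, the Fisher information of $f$ is
$$
\mathbb E_f[-\nabla^2\log f]=I+\sum_kD_k^\top\,\mathbb E_f\big[-(\nabla^2\log\psi)(D_kg)\big]\,D_k .
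$$
For standard normal $g$, Jensen's inequality gives $\mathbb Ee^{|D_kg|^2/(4\mu)}\le\sqrt2$. Thus $|D_kg|>a/2$ has probability at most $\tau=\sqrt2e^{-a^2/(16\mu)}$.

The Gaussian correlation inequality [15] states that closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. Apply it to $\{|D_kg|\le a/2\}$ and the superlevel sets of $\prod_{l\ne k}\psi(D_lg)$. The same tail bound therefore holds for the normalized density with the $k$th factor omitted.

Restoring that factor bounds the $k$th expectation above by $c_2a^{-2}\tau(1-\tau)^{-1}I$. The Fisher information is at most $\big(1+c_2\beta a^{-2}\tau/(1-\tau)\big)I$, which is at most $2I$ for large $c_1$.

**Step 2: case (i).** Write $S(z)=S_+(z)+\overline{S_+(\bar z)}$, where $0\preceq S_+\preceq S$ and $S_+$ is supported on the arc $|\omega-\omega_0|\le\delta$. Let $\zeta_t$ be a circular complex Gaussian process with spectral density $S_+$. Then $d_t=2\operatorname{Re}\zeta_t$ has spectrum $S$.

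Suppose $\delta\le1$, and let $K=\lfloor1/\delta\rfloor$. Fix a Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson summation gives $\sum_j\varphi(s-j)e^{i\omega j}=e^{i\omega s}$ for $|\omega|\le1$. Hence
$$
\zeta_t=\sum_{j\in\mathbb Z}\varphi(t/K-j)\,e^{i\omega_0(t-jK)}\zeta_{jK},\qquad\sum_j|\varphi(t/K-j)|\lesssim1 .
$$
Each sample has second moment at most $\mu$. The arc is shorter than $2\pi/K$, so the covariance operator of $(\zeta_{jK})_j$ has norm at most $\sup\|S\|/K\le2\beta$.

Given $T$, truncate the series so that the vector of remainders for $t<T$ has second moment at most $\mu$. View the retained samples and this remainder vector as real Gaussian vectors $D_kg$. They satisfy the hypotheses of Step 1 with $3\beta$ in place of $\beta$. Under the resulting density, $|d_t|\lesssim a$ for all $t<T$.

If $\delta>1$, apply Step 1 directly to $d_0,\dots,d_{T-1}$.

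**Step 3: case (ii).** Here $a$ is the point in the hypothesis. Let $b=1-|a|$, and let $r(\omega)$ be the circular distance from $\omega$ to $\{\pm\arg a\}$. Then $\mathcal K_a\lesssim b/(b^2+r^2)$.

Put $\delta_i=2^ib\beta/\mu$. Split $S$ over the finitely many nonempty sets $\{r\le\delta_0\}$ and $\{\delta_{i-1}<r\le\delta_i\}$, $i\ge1$.

The first piece has power at most $\mu$ and satisfies $\delta_0\sup\|S\|\lesssim\beta^2/\mu$. By (i), its squared amplitude is $O(\mu\log(e\beta/\mu))$. For the $i$th further piece, both the power and $\delta_i\sup\|S\|$ are $O(2^{-i}\mu)$. Its amplitude is thus $O(2^{-i/2}\sqrt\mu)$. Summing the amplitudes proves the lemma. ∎

### B.5 Proof of Theorem 1(b)–(d)

**Part (b).** Propositions 1 and 2 give $U'\le32V_{\rm aff}$ for every $0<U'<U$. A stabilizing linear controller shows that $V_{\rm aff}<\infty$, so $U$ is finite.

**Part (c).** Take $S$ from Proposition 1. Let $N=2n+1$, $\mathcal K_j=\mathcal K_{a_j}$ and $\mathcal K_*=\max_j\mathcal K_j$.

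Each $k_a$ has positive real part on the closed disc, so its principal square root has argument in $[-\pi/4,\pi/4]$. Define
$$
f_j=k_{a_j}^{1/2}+k_{\bar a_j}^{1/2},\qquad\chi_j=\frac{f_j}{\sum_lf_l}.
$$
These functions are analytic on the closed disc and have real Taylor coefficients. The bound on the arguments gives
$$
\sum_j\chi_j=1,\qquad\sum_j|\chi_j|\le\sqrt2,\qquad|\chi_j|\lesssim(\mathcal K_j/\mathcal K_*)^{1/4}.
$$

Let $S_j=|\chi_j|S$ and $\mu_j=\operatorname{pow}(S_j)+\theta^2/N$, so that $\sum_j\mu_j\le3\theta^2$. We bound $\alpha(S_j)$ by splitting the circle in two.

- On $\{\mathcal K_j\ge N^{-12}\mathcal K_*\}$, we have $\operatorname{Tr}S_j\le2\theta^2N^{13}\mathcal K_j$. By Lemma 1(ii), this part has amplitude $O(\sqrt{\mu_j\log N})$.
- On the complement, $\operatorname{Tr}S_j\lesssim\theta^2N^{-3}\sum_l\mathcal K_l$. Split this part into $N$ pieces in proportion to the $\mathcal K_l$. Each has amplitude $O(\theta N^{-3/2})$, so their sum has amplitude $O(\sqrt{\mu_j})$.

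The numbers $\alpha_j=\alpha(S_j)/\theta$ therefore satisfy
$$
\sum_j\alpha_j^2\lesssim\log N,\qquad\sum_j\alpha_j\lesssim\sqrt{N\log N}.
$$

Partition the indices into groups $\mathcal G$. Each index with $\alpha_j>1$ forms its own group. Pack the others greedily into groups with sum at most two, all but one of which have sum at least one. There are at most $1+\sum_j\alpha_j$ groups.

Put $S_{\mathcal G}=\sum_{j\in\mathcal G}S_j$, and choose any $\Psi_{\mathcal G}\in\mathcal A$. Since the $\chi_j$ are bounded scalar analytic functions that sum to one,
$$
\Psi=\sum_{\mathcal G}\Big(\sum_{j\in\mathcal G}\chi_j\Big)\Psi_{\mathcal G}\in\mathcal A .
$$
Apply Cauchy–Schwarz pointwise, with weights $m_{\mathcal G}=\sum_{j\in\mathcal G}|\chi_j|$. These weights sum to at most $\sqrt2$, and
$$
m_{\mathcal G}\operatorname{diag}(\hat\Sigma+S,M)\preceq\sqrt2\operatorname{diag}(\hat\Sigma+S_{\mathcal G},M).
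$$
Hence $\mathcal C(\Psi,S)\le2\sum_{\mathcal G}\mathcal C(\Psi_{\mathcal G},S_{\mathcal G})$. Taking infima and using (7),
$$
\frac{U'}8\le\ell(S)\le2\sum_{\mathcal G}\ell(S_{\mathcal G})\lesssim\sigma\Big(1+\sum_j\alpha_j+\sum_j\alpha_j^2\Big)V_0\lesssim\sigma\sqrt{N\log N}\,V_0 .
$$
Let $U'\uparrow U$.

**Part (d).** Let $\Psi_w$ denote the columns of $\Psi$ acting on $w$, and define
$$
H=\inf_{\Psi\in\mathcal A}\big[\mathcal C(\Psi,0)+\theta^2\|\mathcal Q^{1/2}\Psi_w\|_\infty^2\big].
$$
Run (5) from a zero initial state. With $v=\tilde w=0$, inequalities (8) and (9) give $\|\mathcal Q^{1/2}\Psi_w\|_\infty^2\le\lambda$. With $d=0$, they bound $\mathcal C(\Psi,0)$ by the objective of (4). Since $\mathcal Q\succ0$ and $M\succ0$, this closed loop lies in $H^2$, and hence in $\mathcal A$. Together with Proposition 1,
$$
U/8\le\sup_{\operatorname{pow}(S)\le\theta^2}\ell(S)\le H\le U .\tag{12}
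$$

Put $\epsilon=1/(2\sqrt{1+\kappa})$ and $r=1/(1+\epsilon)$. Consider the damped system $x_{t+1}=r(Ax_t+Bu_t+w_t)$. Its closed loops $\mathcal A_r$ satisfy (6) with the explicit factors $z$ replaced by $rz$. After rescaling $w$, it is an instance with data $(rA,rB,C,r^2\hat\Sigma,r\theta)$. Thus (12) applies to its quantities $\ell_r$ and $H_r$, and gives $H_r\le8\sup_S\ell_r(S)$.

We claim that $H\le4H_r$. This is clear if $H_r\ge U$. Otherwise, take $\Psi\in\mathcal A_r$ with objective below $U$, and put
$$
\Omega=\epsilon z^{-1}\Psi_w\begin{bmatrix}I&0\end{bmatrix},\qquad\tilde\Psi=(I-\Omega)^{-1}\Psi .
$$
The function $\Omega$ is analytic because $\Psi_w(0)=0$, and $\|\mathcal Q^{1/2}\Omega\mathcal Q^{-1/2}\|_\infty\le\epsilon\sqrt\kappa\le1/2$. So $\tilde\Psi\in H^2$, and its objective is at most four times that of $\Psi$. Using $\tilde\Psi=\Psi+\Omega\tilde\Psi$ and the identities for $\mathcal A_r$, we find
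$$
\begin{bmatrix}I-rzA&-rzB\end{bmatrix}\tilde\Psi=rz\begin{bmatrix}I&0\end{bmatrix}+(1-r)\begin{bmatrix}I&0\end{bmatrix}\tilde\Psi,\qquad
\Psi\begin{bmatrix}I-zA\\-zC\end{bmatrix}=(I-\Omega)\,z\begin{bmatrix}I\\0\end{bmatrix}.
$$
These rearrange to (6) for $\tilde\Psi$, which proves the claim.

If $\Psi\in\mathcal A$, then $\Psi(r\,\cdot)\in\mathcal A_r$. The Poisson formula and Jensen's inequality therefore give $\ell_r(S)\le\ell(S_r)$, where $S_r$ is the convolution of $S$ with the Poisson kernel of radius $r$.

For $\operatorname{pow}(S)\le\theta^2$, we have $\operatorname{pow}(S_r)\le\theta^2$ and
$$
\sup\|S_r\|\le\theta^2\frac{1+r}{1-r}\lesssim\theta^2\sqrt{1+\kappa}.
$$
Lemma 1(i), with $\delta=\pi$, gives $\alpha(S_r)^2\lesssim\theta^2\log(2+\kappa)$. By (7),
$$
U\le8H\le32H_r\le256\sup_S\ell(S_r)\lesssim\sigma\log(2+\kappa)\,V_0 .\qquad∎
$$

### B.6 Proof of Theorem 2

**Step 1: the instance.** Let $N=\lfloor(n-1)/5\rfloor\ge2$ and $\omega_j=3^{-j}$ for $1\le j\le N$. We choose small positive parameters $b$, $\eta$ and $\epsilon$, in this order, and put $r=1-b$. With real variables $s,e_j$ and complex variables $\zeta_j,o_j$, consider
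$$
\begin{aligned}
s_{t+1}&=w^s_t,\\
\zeta_{j,t+1}&=re^{i\omega_j}\zeta_{j,t}+bs_t+\eta w^\zeta_{j,t},\\
o_{j,t+1}&=re^{i\omega_j}o_{j,t}+\eta w^o_{j,t},\\
e_{j,t+1}&=\operatorname{Re}(re^{i\omega_j}\zeta_{j,t})+bs_t-u_{j,t}+\eta w^e_{j,t},\\
y_t&=s_t+\textstyle\sum_j\operatorname{Re}o_{j,t}+v_t .
\end{aligned}
$$
In the real coordinates of $x=(s,\zeta/\eta,o/\eta,e/\eta)$, this is a stable system of the form (1) with $5N+1$ states. Pad it to dimension $n$ with states that equal their previous disturbance.

Take $M=\theta=1$ and the stage cost $|e|^2+\epsilon(|x|^2+|u|^2)$. The nominal disturbance has independent centered Gaussian coordinates. Those of $w^o$ have variance $(1-r^2)/(2N\eta^2)$, and the others have variance one. The initial state is zero, except that $o_0$ has its nominal stationary law. Assumption 1 holds.

Under the nominal law, $\nu_t=\sum_j\operatorname{Re}o_{j,t}$ is a stationary Gaussian process with autocovariance
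$$
c_\nu(m)=\frac1{2N}\sum_jr^{|m|}\cos(\omega_jm).
$$
For sequences $y$ and $\varphi$, write $\langle y,\varphi\rangle_t=b\sum_{k=0}^tr^k\varphi(k)y_{t-k}$. Let $\varphi_\omega(k)=\cos(\omega k)$. Summing geometric series, the variance of $\langle\nu,\varphi_\omega\rangle_t$ converges as $t\to\infty$ to
$$
\mathsf v(\omega)=\frac{b^2}2\sum_{m\in\mathbb Z}r^{|m|}c_\nu(m)\Big[\frac{\cos\omega m}{1-r^2}+\operatorname{Re}\frac{e^{i\omega|m|}}{1-r^2e^{2i\omega}}\Big].
$$
As $b\to0$, we have $\sum_mr^{2|m|}\sim1/b$, while $\sum_mr^{2|m|}e^{i\omega'm}$ stays bounded for fixed $\omega'\notin2\pi\mathbb Z$. Hence, for fixed $\omega\in[0,1/2)$,
$$
\mathsf v(\omega)\to\begin{cases}1/(16N)&\text{if }\omega\in\{\omega_1,\dots,\omega_N\},\\0&\text{otherwise}.\end{cases}\tag{13}
$$

**Step 2: affine policies.** Let $S_\nu$ be the spectral density of $\nu$. Let $S$ have $S_\nu$ as its $(s,s)$ entry and zeros elsewhere, so that $\operatorname{pow}(S)=1/2$. Put $G_j(z)=b\sum_{k\ge0}r^k\cos(\omega_jk)z^k$.

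For $\Psi\in\mathcal A$, let $\Theta$ be its block from $v$ to $u$. By (6), the response of $e_{t+1}$ to $s$ is $G-\Theta$, and its response to $\nu$ is $-\Theta$. Therefore
$$
\mathcal C(\Psi,S)\ge\int\big(|G-\Theta|^2+|\Theta|^2\big)S_\nu\ge\frac12\int|G|^2S_\nu=\frac12\sum_j\mathsf v(\omega_j).
$$
The right side tends to $1/32$. Proposition 2 gives $V_{\rm aff}\ge1/200$ for small $b$.

**Step 3: a nonlinear policy.** For $\tau\in\{\pm1\}^N$, define the Riesz product and its remainder
$$
\mathsf R_\tau(k)=\prod_j(1+\tau_j\cos\omega_jk)\ge0,\qquad\mathsf R'_\tau=\mathsf R_\tau-\sum_j\tau_j\varphi_{\omega_j}.
$$
The sums $\sum_jm_j\omega_j$ with $m_j\in\{-1,0,1\}$ are distinct and lie in $(-1/2,1/2)$. So $\mathsf R'_\tau$ is a finite cosine sum containing none of the frequencies $\omega_j$. Also, $b\sum_{k\ge0}r^k\mathsf R_\tau(k)\to1$ as $b\to0$.

Let $a=\sqrt{(\log N)/N}$. The policy takes $u_t$ to be the minimizer of least norm of
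$$
F_t(u)=\max\Big\{\max_\tau\big|\tau^\top u+\langle y,\mathsf R'_\tau\rangle_t\big|,\ \ \frac1a\max_j\big|u_j-\langle y,\varphi_{\omega_j}\rangle_t\big|\Big\}.
$$
This is a Borel function of $y_0,\dots,y_t$. For any $g\in\mathbb R^N$, we have $F_t(u_t)\le F_t(g)$. It follows that $\|u_t-g\|_1\le2F_t(g)$ and $\|u_t-g\|_\infty\le2aF_t(g)$, so
$$
|u_t-g|^2\le4aF_t(g)^2 .\tag{14}
$$

**Step 4: its cost.** Fix $\gamma\in\Gamma_1$. Optimal couplings can be chosen measurably in their marginals [21, Corollary 5.22]. On an enlarged probability space, we can therefore write $w_t=\tilde w_t+d_t$ with $\mathbb E|d_t|^2\le1$, where the $\tilde w_t$ are independent nominal samples, independent of $x_0$. Let $\nu$ be the Gaussian process of Step 1 generated by $o_0$ and $\tilde w$.

Write also $s_t=\mu_t+m_t$, where $\mu_t$ is the conditional mean of $w^s_{t-1}$ and $\mu_0=0$. Then $|\mu_t|\le1$, and the $m_t$ are martingale differences with $\mathbb Em_t^2\le4$.

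Below, $o(1)$ denotes a term whose limiting upper $L^2$ norm, as $t\to\infty$, can be made arbitrarily small uniformly in $\gamma$. This is done by choosing $b$ and then $\eta$ small, with $N$ fixed.

For bounded $\varphi$, the terms $\langle m,\varphi\rangle_t$ and $\langle v,\varphi\rangle_t$ have $L^2$ norm $O(\sqrt b)$. For fixed $b$, the contributions of $w^\zeta$, $w^e$ and $d^o$ are $O(\eta)$. With $g_{j,t}=\langle\mu,\varphi_{\omega_j}\rangle_t$, we obtain
$$
e_{t+1}=g_t-u_t+o(1),\qquad\langle y,\varphi\rangle_t=\langle\mu,\varphi\rangle_t+\langle\nu,\varphi\rangle_t+o(1).
$$
By (13), $\langle\nu,\mathsf R'_\tau\rangle_t=o(1)$. Hence
$$
\tau^\top g_t+\langle y,\mathsf R'_\tau\rangle_t=\langle\mu,\mathsf R_\tau\rangle_t+o(1).
$$
Since $|\mu_t|\le1$ and $\mathsf R_\tau\ge0$, this gives
$$
F_t(g_t)\le1+\frac1a\max_j|\langle\nu,\varphi_{\omega_j}\rangle_t|+o(1).
$$
The maximum involves $N$ centered Gaussian variables with limiting variances $O(1/N)$. Its limiting second moment is therefore $O(a^2)$.

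By (14), suitable $b$ and $\eta$ give $\limsup_t\mathbb E|u_t-g_t|^2\lesssim a$ and $\limsup_t\mathbb E|e_t|^2\lesssim a$, uniformly in $\gamma$. Since $|g_{j,t}|\le1$ and $A$ is stable, $\limsup_t\mathbb E(|x_t|^2+|u_t|^2)$ is also bounded uniformly in $\gamma$. The policy does not depend on $\epsilon$. Choosing $\epsilon$ small gives
$$
\sup_{\gamma\in\Gamma_1}J(\pi,\gamma)\lesssim a\lesssim\sqrt{(\log n)/n}.\qquad∎
$$
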